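# On the number of blocks needed in shrinking horizon predictive control of input-constrained linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many blocks a move-blocking predictive controller needs when the plant is linear, the inputs are box-constrained, and the state is constrained only at the final time $k_f$. The blocked inputs must reach every terminal state that unblocked inputs reach with a fraction $1-\varepsilon$ of the input range. For time-invariant plants of order $n\ge2$ with nonnegative real eigenvalues, the worst-case number of blocks is $\Theta(\min\{k_f,\,n/\sqrt\varepsilon\})$, with universal constants. For single-input time-varying plants whose switching functions change sign at most $s\ge1$ times, we compute a recursively feasible schedule that meets the requirement at every time step with at most $1+\pi s\sqrt{2n/\varepsilon}$ blocks. On some time-varying plants this is tight up to a factor $O((\log n)^{3/2})$.

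## 1 Introduction

Farooqi, Fagiano and Colaneri [1] introduced Shrinking horizon Blocking Predictive Control (SBPC). It steers a plant to a terminal set at a fixed time while holding the predicted input constant over blocks of samples. Their guarantees assume that the blocked problem is initially feasible, and leave open how many blocks this takes.

This manuscript answers that question for linear plants with box input constraints and a terminal constraint. For time-invariant plants with nonnegative real eigenvalues, the number need not grow with the horizon, the sampling rate or the conditioning of the plant (Theorem 1), and the order of the bound is sharp (Theorem 2). Feldbaum's theorem [3] says that $n$ intervals suffice for time-optimal control of such plants, but their endpoints depend on the initial state. Theorem 1 shows that the endpoints can be fixed in advance, at the price of a factor $O(1/\sqrt\varepsilon)$.

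Theorem 3 gives a schedule that stays accurate as the horizon shrinks, for any linear plant with a bounded number of switchings. Nonlinear plants are not treated. With general state constraints, no bound depending only on $n$ and $\varepsilon$ exists (Remark 2).

## 2 Motivating application: operation of trains

The application in [1] is a train that must stop at the next station at a prescribed time. With a force proportional to the input, drag linear in the speed, and the remaining resistance given as a known function of time, its model is

$$x_1(k+1)=x_1(k)+T_sx_2(k),\qquad x_2(k+1)=\lambda x_2(k)+bu(k)+w(k),$$

where $|u|\le1$ and $0<\lambda\le1$. A trip can last thousands of samples. The blocks must be chosen without knowing the states that disturbances will produce, and blocks that are too coarse can put the station out of reach.

For this model without speed limits, Theorem 3 gives a schedule with at most $1+2\pi/\sqrt\varepsilon$ blocks. Thus 29 blocks suffice to reach the station, from any state and at any time, whenever an unblocked controller with 95% of the force can. This number holds for every trip duration and sampling period.

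## 3 Problem abstraction and nominal SBPC approach

Consider the plant

$$x(k+1)=A(k)x(k)+B(k)u(k)+w(k),\qquad x\in\mathbb R^n,\quad u\in[-1,1]^m, \tag{1}$$

where $w$ is known. Throughout, $\varepsilon\in(0,1)$ and the following assumption holds.

**Assumption 1.** The only state constraint is $x(k_f)\in X_f$, with $X_f$ nonempty and closed. The stage cost is $\ell(u)=\sum_i\ell_i(u_i)$, where each $\ell_i$ is convex and Lipschitz on $[-1,1]$. The sum of the Lipschitz constants is $\Lambda$. □

A *pattern* at time $k$ is a partition $P$ of $\{k,\dots,k_f-1\}$ into intervals, called blocks. A *cut* is the boundary between adjacent blocks. The blocked optimal control problem is

$$\min\sum_{j=k}^{k_f-1}\ell(u(j))\quad\text{subject to (1)},\quad u\text{ constant on each block of }P,\quad x(k_f)\in X_f. \tag{2}$$

Our *benchmark* is the same problem without blocking and with $|u_i(j)|\le1-\varepsilon$. Its optimal value from $x(k)=x$ is $J_k^\varepsilon(x)$.

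Move blocking is a standard device [4]. Shekhar and Manzie [5] optimize the pattern for a given plant by mixed-integer programming. The transferability condition of [2] and the block splitting of Schitz, Dauer and Mercorelli [6] secure recursive feasibility, without bounding what blocking loses. Error bounds are known for exponentially coarsened grids [7], and second-order bounds for uniform discretizations of linear systems [8], but their constants depend on the plant. Reachable sets can also be approximated with few generators by sampling and reweighting [9], which does not yield admissible blocked inputs. To our knowledge, no bound on the number of blocks in terms of $n$ and $\varepsilon$ alone was known.

### 3.1 Accurate patterns

The input $u(j)$ contributes $G(j)u(j)$ to $x(k_f)$, where $G(j)=A(k_f-1)\cdots A(j+1)B(j)$. The *switching functions* are the components of $j\mapsto p^TG(j)$, for $p\in\mathbb R^n$. Let $V$ be a linear space of real sequences on $\{0,\dots,k_f-1\}$ that contains them. For $\phi\in V$ and a block $I$, define

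$$S_k(\phi)=\sum_{j=k}^{k_f-1}|\phi(j)|,\qquad \operatorname{loss}_I(\phi)=\sum_{j\in I}|\phi(j)|-\Big|\sum_{j\in I}\phi(j)\Big|,\qquad \operatorname{loss}_P=\sum_{I\in P}\operatorname{loss}_I.$$

The loss on $I$ vanishes unless $\phi$ changes sign in $I$. Zeros are ignored when counting sign changes. The loss is also *superadditive*: by the triangle inequality, the losses on disjoint subintervals of $I$ sum to at most the loss on $I$.

**Definition 1.** A pattern $P$ at time $k$ is *$\varepsilon$-accurate* for $V$ if $\operatorname{loss}_P(\phi)\le\varepsilon S_k(\phi)$ for all $\phi\in V$. □

**Proposition 1.** Let $P$ be $\varepsilon$-accurate for $V$ at time $k$. For every input $u$ with $|u_i(j)|\le1-\varepsilon$, there is a $P$-blocked input $v$ with $|v_i(j)|\le1$ that gives the same terminal state. If $V$ contains the constant sequences, $v$ can be chosen so that

$$\sum_{j\ge k}\ell(v(j))\le\sum_{j\ge k}\ell(u(j))+2\varepsilon\Lambda(k_f-k). \tag{3}$$

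Conversely, if $m=1$ and $V$ is the space of switching functions, the first property implies $\varepsilon$-accuracy.

**Proof.** The input channels can be treated separately, so let $m=1$ and $\rho=1-\varepsilon$. Let the components of $g(j)$ be a basis of $V$, and set

$$Z_k=\Big\{\sum_{j\ge k}g(j)u(j):|u(j)|\le1\Big\}. \tag{4}$$

Let $Z_P$ be the subset obtained with $P$-blocked inputs. The support functions of these sets at $p$ are $S_k(p^Tg)$ and $S_k(p^Tg)-\operatorname{loss}_P(p^Tg)$. Hence $\varepsilon$-accuracy is equivalent to $\rho Z_k\subseteq Z_P$. This proves the first and last claims.

For (3), put $\bar u=u/\rho$ and $\sigma^a(j)=\operatorname{sgn}(\bar u(j)-a)$ for $a\in(-1,1)$. For each of these finitely many sequences, choose an admissible blocked $v^a$ with $\sum_j g(j)v^a(j)=\rho\sum_j g(j)\sigma^a(j)$. Since $\frac12\int_{-1}^1\sigma^a\,da=\bar u$, the input $v=\frac12\int_{-1}^1v^a\,da$ gives the same terminal state as $u$.

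With $\bar\ell=(\ell(1)+\ell(-1))/2$, we have

$$\ell(y)=\bar\ell+\tfrac12\int_{-1}^1\ell'(a)\operatorname{sgn}(y-a)\,da .$$

Let $\lambda$ be a subgradient of $\ell$ at $v(j)$. The product $(\ell'(a)-\lambda)\big(v^a(j)-\operatorname{sgn}(v(j)-a)\big)$ is nonnegative almost everywhere, and its second factor integrates to zero. Therefore

$$\ell(v(j))\le\bar\ell+\tfrac12\int_{-1}^1\ell'(a)v^a(j)\,da.$$

As $V$ contains the constants, $\sum_jv^a(j)=\rho\sum_j\sigma^a(j)$. Summing over $j$ gives $\sum_j\ell(v(j))\le\sum_j[\rho\,\ell(\bar u(j))+\varepsilon\bar\ell]$. Finally, $\rho\,\ell(\bar u(j))\le\rho\,\ell(u(j))+\varepsilon\Lambda$ and $\bar\ell\le\ell(u(j))+\Lambda$. ∎

### 3.2 Two geometric lemmas

We write $\hat y=y/\|y\|_1$ and apply $\operatorname{sgn}$ componentwise. If $\xi$ has independent standard Cauchy entries, then $\xi^T\hat y$ is standard Cauchy, and so $\mathbb E\log|\xi^Ty|=\log\|y\|_1$.

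The first lemma is an $\ell_1$ version of Crofton's bound on the length of a spherical curve. Signs of Cauchy projections were studied in [10], which bounds the probability in (5) from above for nonnegative vectors. We need a lower bound.

**Lemma 1.** Let $y_1,\dots,y_R\in\mathbb R^D$ be nonzero. If $(p^Ty_r)_r$ has at most $s$ sign changes for every $p$, then $\sum_r\|\hat y_{r+1}-\hat y_r\|_1\le\pi^2s$.

**Proof.** It suffices to show that, whenever $\|a\|_1=\|b\|_1=1$,

$$q:=\Pr\big[(\xi^Ta)(\xi^Tb)<0\big]\ge\|a-b\|_1/\pi^2, \tag{5}$$

because the expected number of sign changes of $(\xi^Ty_r)_r$ is at most $s$. For nonzero reals $X,Y$,

$$\int_0^\infty\log\Big|\frac{X+tY}{X-tY}\Big|\,\frac{dt}t=\frac{\pi^2}2\operatorname{sgn}(XY).$$

The integrand has constant sign, so Fubini's theorem applies with $X=\xi^Ta$ and $Y=\xi^Tb$. It gives

$$\frac{\pi^2}2(1-2q)=\int_0^\infty\log\frac{\|a+tb\|_1}{\|a-tb\|_1}\,\frac{dt}t .$$

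Subtract this from the same identity for $b=a$, and use $\|a+tb\|_1\le1+t$:

$$\pi^2q\ge\int_0^\infty\log\frac{\|a-tb\|_1}{|1-t|}\,\frac{dt}t .$$

The last integrand is nonnegative. Put $\alpha=\|a-b\|_1/2\le1$. For $t<1$ we have $2\alpha\le\|a-tb\|_1+(1-t)\le2\|a-tb\|_1$. The range $t<1$ therefore contributes at least $\int_{1-\alpha}^1\log\frac{\alpha}{1-t}\,dt=\alpha$. The substitution $t\mapsto1/t$ exchanges $a$ and $b$, so the range $t>1$ also contributes at least $\alpha$. ∎

A real linear differential equation of order $d$ with continuous coefficients is *disconjugate* on an interval if each nonzero solution has at most $d-1$ zeros there, counted with multiplicity. We use a theorem of Saldanha, Shapiro and Shapiro [11, Theorem 1]:

> For such an equation, the Wronskian $\phi'\psi-\phi\psi'$ of two linearly independent solutions has at most $2(d-2)$ zeros in the interval.

It is stated there for $d\ge3$. For $d=2$ it follows from Abel's formula.

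**Lemma 2.** Let the components of $y(t)\in\mathbb R^D$ solve an equation of order $d\ge2$ that is disconjugate on an interval. Let $t_1<\dots<t_R$ be points of the interval with $y_r:=y(t_r)\ne0$, and put $\beta_r=1-\operatorname{sgn}(y_r)^T\hat y_{r+1}\in[0,2]$. Then

$$\sum_r\sqrt{\beta_r}\le78\,d .$$

**Proof.** Fix $\xi$ such that $\psi=\xi^Ty$ is nonzero at every $t_r$. Define

$$c_r=\frac{y_r}{\psi(t_r)},\qquad h_r=c_{r+1}-c_r,\qquad\sigma_r=\operatorname{sgn}c_r,\qquad\kappa_r=(\sigma_{r+1}-\sigma_r)^T\hat h_r\ge0,$$

with $\kappa_r=0$ if $h_r=0$.

*Step 1: a bound on $\sum\kappa_r$.* For any $p$, put $\phi=p^Ty$. Then $p^Th_r$ is the increment of $\phi/\psi$ from $t_r$ to $t_{r+1}$. If $\phi$ is a multiple of $\psi$, all increments vanish. Otherwise, $\psi$ and the Wronskian have at most $3d-5$ zeros in total.

If the increments with indices $r<r'$ have opposite signs, then $(t_r,t_{r'+1})$ contains one of these zeros. Along an alternating subsequence of increments, a zero lies in at most two of the intervals associated with consecutive terms. Hence $(p^Th_r)_r$ has at most $6d-10$ sign changes.

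Now delete repeated consecutive points $c_r$, which does not change $\sum\kappa_r$. Summation by parts and Lemma 1 give

$$\sum_r\kappa_r\le2+\sum_r\|\hat h_{r+1}-\hat h_r\|_1\le6\pi^2d. \tag{6}$$

*Step 2: a bound on $\|h_r\|_1$.* Return to the original indexing. Put $z_r=(y_r,\psi(t_r))$ and $\theta_r=\|\hat z_{r+1}-\hat z_r\|_1$. Lemma 1 gives $\sum_r\theta_r\le\pi^2d$.

The linear map $(y,\eta)\mapsto y-\eta c_r$ has $\ell_1$ operator norm at most $\max\{1,\|c_r\|_1\}$. It sends $\hat z_r$ to $0$ and $\hat z_{r+1}$ to $\pm h_r/(1+\|c_{r+1}\|_1)$. Thus

$$\|h_r\|_1\le(1+\|c_{r+1}\|_1)\max\{1,\|c_r\|_1\}\,\theta_r. \tag{7}$$

*Step 3: a bound on $\beta_r$.* Suppose that $\psi(t_r)$ and $\psi(t_{r+1})$ have the same sign. Since $(\sigma_{r+1}-\sigma_r)^Tc_r\le0$,

$$\|c_{r+1}\|_1\beta_r=(\sigma_{r+1}-\sigma_r)^Tc_{r+1}\le\kappa_r\|h_r\|_1 .$$

Put $Y_r=|\xi^T\hat y_r|=1/\|c_r\|_1$ and $\zeta_r=\big(\min\{1,Y_r\}/(1+Y_{r+1})\big)^{1/2}\le1$. By (7), $\zeta_r^2\beta_r\le\kappa_r\theta_r$.

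The signs differ for at most $d-1$ indices. The Cauchy–Schwarz inequality and (6) therefore yield

$$\sum_r\zeta_r\sqrt{\beta_r}\le\sqrt6\,\pi^2d+\sqrt2\,d\le26\,d. \tag{8}$$

*Step 4: averaging.* Let $\xi$ have independent standard Cauchy entries. Then $Y_r$ and $1/Y_r$ have the same law, and

$$\mathbb E\log^+Y_r\le\frac2\pi\int_1^\infty\frac{\log t}{t^2}\,dt=\frac2\pi .$$

Using $\log(1+Y)\le\log2+\log^+Y$ and Jensen's inequality, we obtain $\mathbb E\zeta_r\ge e^{-2/\pi}/\sqrt2>1/3$. The numbers $\beta_r$ do not depend on $\xi$, so taking expectations in (8) proves the claim. ∎

### 3.3 Nominal SBPC with a fixed pattern

Let the plant be time-invariant, and let $\chi$ be a real monic polynomial of degree $d\ge2$ with $\chi(A)=0$. Let $V_\chi$ consist of the sequences $j\mapsto y(k_f-1-j)$, where $y$ solves the linear recurrence with characteristic polynomial $\chi$. This space has dimension at most $d$ and contains the switching functions for every $B$.

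Let $\vartheta\in[0,\pi]$ be the largest value of $|\arg\lambda|$ over the nonzero roots of $\chi$. In particular, $\vartheta=0$ when all roots are real and nonnegative. We use the nominal strategy of [1], with a general pattern.

**Algorithm 1.** *Nominal SBPC strategy*

1. Offline, choose a pattern $P$ at time $0$.
2. At time $k$, solve (2) with the restriction of $P$ to $\{k,\dots,k_f-1\}$.
3. Apply the first input and return to step 2 at time $k+1$. □

**Theorem 1.** There is a pattern at time $0$, depending only on $\chi$, $k_f$ and $\varepsilon$, that is $\varepsilon$-accurate for $V_\chi$ and has at most

$$222\Big(1+\frac{k_f\vartheta}\pi\Big)\frac d{\sqrt\varepsilon}$$

blocks. If the roots of $\chi$ are real and nonnegative, $222\,d/\sqrt\varepsilon$ blocks suffice for every horizon.

**Proof.** *Step 1: reduction to a disconjugate equation.* For $\vartheta=\pi$, use single-sample blocks. Assume now that $\vartheta<\pi$.

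We may assume that no root is zero. Indeed, replace the zero roots by $\tau>0$. Solutions with given initial values depend continuously on $\tau$. There are finitely many patterns, so one pattern works along a sequence $\tau\to0$, and hence in the limit.

The elements of $V_\chi$ are then samples of solutions of the real differential equation with characteristic roots $-\log\lambda$, where $\lambda$ runs over the roots of $\chi$. Split the horizon into at most $1+k_f\vartheta/\pi$ windows of at most $\lceil\pi/\vartheta\rceil$ samples each, using one window if $\vartheta=0$. Each window spans an interval of length less than $\pi/\vartheta$.

On this interval, each second-order factor of the differential operator has a positive solution of the form $e^{at}\cos(b(t-t_0))$. It is therefore a product of two real first-order operators, and Rolle's theorem shows that the whole equation is disconjugate.

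Both the loss and $S_0$ add over windows. It remains to treat one window with $222\,d/\sqrt\varepsilon$ blocks. Write $S$ for the sum of absolute values over that window, and put $\eta=\varepsilon/2$ and $M=78\,d/\sqrt\eta$.

*Step 2: finitely many functions, in total.* Given $\phi_1,\dots,\phi_D\in V_\chi$, put $y=(\phi_1,\dots,\phi_D)$. We construct a pattern $P$ with at most $M$ cuts such that

$$\sum_i\operatorname{loss}_P(\phi_i)\le\eta\sum_iS(\phi_i). \tag{9}$$

Let $t_1$ be the first sample with $y(t_1)\ne0$; if there is none, one block suffices. Let $t_{r+1}$ be the first sample $j>t_r$ with

$$\operatorname{sgn}(y(t_r))^Ty(j)<(1-\eta)\|y(j)\|_1 .$$

Cut just before $t_2,t_3,\dots$. In Lemma 2, each $\beta_r$ exceeds $\eta$, so there are at most $M$ cuts. On the block $I$ containing $t_r$,

$$\Big\|\sum_{j\in I}y(j)\Big\|_1\ge\operatorname{sgn}(y(t_r))^T\sum_{j\in I}y(j)\ge(1-\eta)\sum_{j\in I}\|y(j)\|_1 .$$

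Summing over the blocks gives (9).

*Step 3: all functions, on average.* Let $F(\phi)$ be the vector with entries $\operatorname{loss}_P(\phi)-\eta S(\phi)$, indexed by the patterns with at most $M$ cuts. Since $F$ is positively homogeneous, the finite sums of such vectors form a convex cone. By (9), this cone misses the open positive orthant.

A separating hyperplane gives a probability distribution on these patterns with

$$\mathbb E\operatorname{loss}_P(\phi)\le\eta S(\phi)\qquad\text{for all }\phi\in V_\chi. \tag{10}$$

*Step 4: one pattern for all functions.* We apply a standard threshold rounding. Give each gap between consecutive samples a weight equal to the probability that $P$ cuts it. The total weight is at most $M$.

Build a pattern $Q$ from left to right, making each block as long as possible while its interior gaps have total weight at most $1/2$. Every block except the last, together with the gap after it, has weight greater than $1/2$. Hence $Q$ has at most $1+2M\le222\,d/\sqrt\varepsilon$ blocks.

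Each block of $Q$ lies inside a block of the random pattern $P$ with probability at least $1/2$. Superadditivity gives $\mathbb E\operatorname{loss}_P(\phi)\ge\frac12\operatorname{loss}_Q(\phi)$ for every $\phi$. By (10), $\operatorname{loss}_Q(\phi)\le\varepsilon S(\phi)$. ∎

For an exactly sampled plant with modal frequencies at most $\omega$, we have $k_f\vartheta\le\omega k_fT_s$. With oscillatory modes the bound thus grows with the duration of the task, but not with the sampling rate.

**Corollary 1.** Let the plant be time-invariant with nonnegative real eigenvalues. There is a pattern with at most $222(n+1)/\sqrt\varepsilon$ blocks such that, for every $B$, $w$, $X_f$, $\ell$ and $x(0)$ for which the benchmark is feasible, Algorithm 1 is feasible at all times, reaches $X_f$, and has closed-loop cost at most $J_0^\varepsilon(x(0))+2\varepsilon\Lambda k_f$.

**Proof.** Take $\chi(z)=(z-1)\det(zI-A)$, so that $V_\chi$ contains the constants. Theorem 1 and Proposition 1 give feasibility and the cost bound at $k=0$. As in [1], the tail of each optimal input is feasible at the next step. So the cost already paid plus the optimal remaining cost never increases. ∎

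### 3.4 Lower bound

The chain of $n$ integrators is the plant $x_i(k+1)=x_i(k)+x_{i+1}(k)$ for $i<n$, with $x_n(k+1)=x_n(k)+u(k)$. Its switching functions are the polynomials of degree less than $n$.

**Theorem 2.** For the chain of $n\ge2$ integrators, every $\varepsilon$-accurate pattern at time $k$ has at least $\frac1{200}\min\{K,\,n/\sqrt\varepsilon\}$ blocks, where $K=k_f-k$.

**Proof.** Since $\varepsilon<1$, a switching function whose block sums all vanish is zero on the remaining horizon. Hence there are at least $\min\{K,n\}$ blocks. This settles the cases $K\le n$ and $\varepsilon\ge1/100$.

In the remaining case we show that every block $I$ satisfies

$$|I|\le1+100\sqrt\varepsilon\,K/n, \tag{11}$$

which implies the claim.

Let $r$ be the largest odd integer with $4r-3\le n-1$. Then $n/10\le r\le K$. With $T_r$ the Chebyshev polynomial, $f(t)=T_r(t)^4/t^3$ is an odd polynomial of degree $4r-3$. From $|T_r(t)|=|\sin(r\arcsin t)|$ we obtain

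$$|f(t)|\le\min\{r^4|t|,|t|^{-3}\}\quad(|t|\le1),\qquad f(t)\ge(2/\pi)^4r^4t\quad(0\le t\le1/r).$$

Suppose that $I$ contains $2q$ consecutive samples, where $1\le q\le K/r$. Let $j_0$ be their midpoint and put $\phi(j)=f((j-j_0)/K)$. The upper bound on $|f|$ is unimodal on $[0,1]$, with integral at most $r^2$ and maximum $r^3$. Hence

$$S_k(\phi)\le2(Kr^2+r^3)\le4Kr^2 .$$

The values of $\phi$ on the $2q$ samples sum to zero, so $\operatorname{loss}_I(\phi)\ge(2/\pi)^4r^4q^2/K$. Accuracy therefore requires $\varepsilon\ge(rq/(5K))^2$.

The choice $q=\lfloor K/r\rfloor$ would give $\varepsilon\ge1/100$, so $\lfloor|I|/2\rfloor<\lfloor K/r\rfloor$. If $|I|\ge2$, taking $q=\lfloor|I|/2\rfloor$ gives $|I|\le1+10\sqrt\varepsilon K/r$, and (11) follows. ∎

Single-sample blocks are always accurate. For plants of order $n\ge2$ with nonnegative real eigenvalues, Theorems 1 and 2 therefore identify the worst-case number of blocks as $\Theta(\min\{k_f,n/\sqrt\varepsilon\})$.

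**Remark 1.** Blocks of equal length, as used in [1], cannot achieve this. Take $A=\operatorname{diag}(1/2,1/4)$ and $B=(1,1)^T$, and let the last block have length $L\ge2$. With $i=k_f-1-j$ and $a=3/(2+2^{1-L})$, the switching function $2^{-i}-a4^{-i}$ sums to zero on that block. Its absolute values sum to at most $2^{1-L}$ elsewhere and to at least $a-1\ge1/5$ overall. Accuracy forces $1-\varepsilon\le10\cdot2^{-L}$, so the number of equal blocks grows linearly with $k_f$.

**Remark 2.** General state constraints exclude any bound in terms of $n$ and $\varepsilon$. Consider $x_1(k+1)=u(k)$, $x_2(k+1)=x_1(k)$ and $x_3(k+1)=x_3(k)+u(k)$, with $x(0)=0$ and $|x_1(k)-x_2(k)|\le1/k_f$. The eigenvalues are $0,0,1$. The input $u(j)=(j+1)/(2k_f)$ uses half of each bound and gives $x_3(k_f)>k_f/4$. A feasible input with $N$ blocks satisfies $|u|\le N/k_f$ and gives $x_3(k_f)\le N$.

## 4 Relaxed SBPC approach: algorithms and properties

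A disturbance can occur at any time, so we now ask for an $\varepsilon$-accurate pattern $P_k$ at every $k$. To keep the previous plan admissible, the patterns must be *nested*: each cut of $P_k$ that still lies ahead is also a cut of $P_{k+1}$.

A fixed pattern cannot do this with a bounded number of blocks. Take the chain of integrators with $\varepsilon<1/100$ and $a:=100\sqrt\varepsilon/n\le1/4$. By (11), a block that starts $K>\max\{n,1/a\}$ steps before the end has at most $K/2$ samples. The number of blocks thus grows at least logarithmically with $k_f$. Adding cuts as time passes removes this growth.

### 4.1 Backward merging of blocks

We return to the time-varying plant (1).

**Assumption 2.** The space $V$ has dimension at most $d$, and each of its elements has at most $s$ sign changes, where $s\ge1$. □

For a single-input plant, one can take $V$ to be the space of switching functions and $d=n$. For $V_\chi$, Step 1 of the proof of Theorem 1 gives $s=d-1$ if $\vartheta=0$, and $s\le d(1+k_f\vartheta/\pi)$ in general. The train of Section 2 has $d=2$ and $s=1$.

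Let $g$ and $Z_k$ be as in (4), and let $\|\cdot\|_{Z_k}$ be the norm on the span of $Z_k$ whose unit ball is $Z_k$. For an interval $I\subseteq\{k,\dots,k_f-1\}$, put $g_I=\sum_{j\in I}g(j)$ and

$$\omega_k(I)=\min\Big\{\sum_{j\in I}\|g(j)-a_jg_I\|_{Z_k}:\ a_j\ge0,\ \sum_{j\in I}a_j=1\Big\}.$$

This is a linear program of size polynomial in $k_f$ and $d$.

**Algorithm 2.** *Offline construction of the patterns*

1. Let $P_{k_f}$ be empty and set $k=k_f-1$.
2. Form $P_k$ by adding the block $\{k\}$ to $P_{k+1}$.
3. While two adjacent blocks $I,I'$ of $P_k$ satisfy $\omega_k(I\cup I')\le\varepsilon/s$, merge them.
4. If $k>0$, decrease $k$ by one and return to step 2. □

Merging generators is a known way to under-approximate zonotopes [12]. The backward pass resembles streaming quantile summaries [13], and the basis used in the next proof is familiar from $\ell_1$ sampling [14].

**Theorem 3.** Under Assumption 2, Algorithm 2 returns nested patterns after solving $O(k_f^2)$ linear programs. For every $k$, the pattern $P_k$ is $\varepsilon$-accurate for $V$ at time $k$ and has at most

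$$1+\pi s\sqrt{2d/\varepsilon}$$

blocks.

**Proof.** Going backward in time, cuts between existing samples are only removed, so the patterns are nested. Each time step starts with fewer than $k_f$ tests. There are fewer than $k_f$ merges in total, and each requires at most two new tests.

*Accuracy.* Since $Z_k\supseteq Z_{k+1}$, we have $\omega_k(I)\le\omega_{k+1}(I)$. Single samples have $\omega_k=0$. Hence every block of $P_k$ satisfies $\omega_k(I)\le\varepsilon/s$. For $\phi=p^Tg$ and minimizing coefficients $a_j$,

$$\operatorname{loss}_I(\phi)=\sum_{j\in I}\big(|p^Tg(j)|-a_j|p^Tg_I|\big)\le\sum_{j\in I}|p^T(g(j)-a_jg_I)|\le\omega_k(I)\,S_k(\phi).$$

At most $s$ blocks contain a sign change of $\phi$. Thus $\operatorname{loss}_{P_k}(\phi)\le\varepsilon S_k(\phi)$.

*Number of blocks.* By Auerbach's lemma, the span of $Z_k$ has a basis of vectors of unit $Z_k$-norm whose coordinate functionals have unit dual norm. In these coordinates,

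$$\|y\|_{Z_k}\le\|y\|_1,\qquad\sum_{j\ge k}\|g(j)\|_1\le d .$$

Samples with $g(j)=0$ can be ignored by setting $a_j=0$. For an interval $I$, let $\mu(I)=\sum_{j\in I}\|g(j)\|_1$. Let $\theta(I)$ be the $\ell_1$ length of the polygon through the successive points $\hat g(j)$, $j\in I$. If $\mu(I)>0$, the choice $a_j=\|g(j)\|_1/\mu(I)$ gives

$$\omega_k(I)\le\mu(I)\sum_{i,j\in I}a_ia_j\|\hat g(j)-\hat g(i)\|_1\le\tfrac12\mu(I)\theta(I). \tag{12}$$

The last inequality holds because an edge of the polygon separates two independent indices with law $a$ with probability at most $1/2$. If $\mu(I)=0$, then $\omega_k(I)=0$.

Let $P_k$ have $N$ blocks. Pair adjacent blocks to form $M=\lfloor N/2\rfloor$ disjoint intervals $I_1,\dots,I_M$. None of these pairs can be merged, so (12) gives $\mu(I_r)\theta(I_r)>2\varepsilon/s$. Lemma 1 gives $\sum_r\theta(I_r)\le\pi^2s$. By the Cauchy–Schwarz inequality,

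$$M\sqrt{2\varepsilon/s}\le\sum_r\sqrt{\mu(I_r)\theta(I_r)}\le\pi\sqrt{ds}.$$

The claim follows from $N\le2M+1$. ∎

By Theorem 2, the dependence on $\varepsilon$ is optimal. The next result shows that the factor $\sqrt d$ is also necessary for time-varying plants, up to logarithms. In particular, a bound on the number of switchings alone could not have given Theorem 1.

**Proposition 2.** There is a universal $c_0>0$ with the following property. For $n\ge3$ and $\varepsilon\le c_0/(n\log n)$, there are a horizon, an integer $s\ge1$ and a single-input plant of order $n+1$ whose switching functions have at most $s$ sign changes, such that every $\varepsilon$-accurate pattern at time $0$ has at least $c_0s\sqrt{n/\varepsilon}\,(\log n)^{-3/2}$ blocks.

**Proof.** Below, $c$ and $C$ are positive universal constants that may change from line to line.

*The plant.* Let $\xi_1,\xi_2,\dots$ be independent standard Cauchy variables, each conditioned on $|\xi_i|\le n$. Let $z_t\in\mathbb R^n$ contain $\xi_i$ in position $i\bmod n$, for $t<i\le t+n$. Successive vectors differ in one entry.

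Take $A(k)=I$. During *stage* $t=1,\dots,T$, let $B(k)$ take the $4H$ values

$$\Big(1,\ z_{t-1}+\frac q{4H}(z_t-z_{t-1})\Big),\qquad q=0,\dots,4H-1,$$

where the integer $H$ is chosen below. Call a stage *rising* if its changing entry moves from $[-2,-1]$ to $[1,2]$.

*Sign changes.* A small perturbation of $p=(p_0,p')$ cannot remove a sign change. It therefore suffices to count, uniformly in $p$, the stages with $p^T(1,z_{t-1})\cdot p^T(1,z_t)<0$. There are none if $p'=0$. Otherwise put $\rho_i=|p'_i|/\|p'\|_1$.

Consider a stage that changes entry $i$. Removing the conditioning from the $n+1$ variables involved costs at most a constant factor in an upper bound on probability. The other entries then contribute a Cauchy variable of scale $(1-\rho_i)\|p'\|_1$. For $\rho_i\le1/2$, the probability of a sign change is therefore at most

$$C\,\mathbb E\min\{1,\rho_i|\xi-\xi'|\}\le C\rho_i\log(e/\rho_i),$$

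where $\xi,\xi'$ are independent standard Cauchy variables. For $\rho_i>1/2$ the final bound is trivial. Over $n$ consecutive stages, these probabilities sum to at most $C\log n$.

Stages with equal $t\bmod2n$ are independent and identically distributed. The events in question are Boolean combinations of a fixed number of half-spaces, so they form a class of finite VC dimension. By [15], their frequencies converge to their probabilities uniformly in $p$, almost surely.

Together with the law of large numbers and $\mathbb E|\xi_i|\le C\log n$, this gives, for large $T$, a realization with three properties:

- the number of sign changes is at most $s=\lceil CT(\log n)/n\rceil$;
- there are at least $cT$ rising stages;
- $\sum_{t=0}^T\|z_t\|_1\le CTn\log n$.

*Loss.* Let $\phi_{i,b}$ be the $i$-th moving coordinate minus $b$. This is a switching function. For $b$ uniform on $[-1,1]$,

$$\sum_i\mathbb E\,S_0(\phi_{i,b})\le CHTn\log n .$$

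In a rising stage, the changing entry has at least $2H$ consecutive samples in $[-1,1]$, with spacing $h\ge1/(2H)$. If the stage has fewer than $H$ interior cuts, these samples include at least $H/2$ disjoint adjacent pairs that are not cut. Each pair has expected loss $h^2/4\ge1/(16H^2)$.

If this happens in at least half of the rising stages, superadditivity gives $\sum_i\mathbb E\operatorname{loss}_P(\phi_{i,b})\ge cT/H$. Accuracy then forces $\varepsilon\ge c/(H^2n\log n)$.

Choose $H=\lfloor c_1(\varepsilon n\log n)^{-1/2}\rfloor$, with $c_1$ small enough to contradict this. For small $c_0$, we have $H\ge1$. At least half of the rising stages must then have $H$ or more cuts, and the number of blocks is at least $cTH\ge cs\sqrt{n/\varepsilon}\,(\log n)^{-3/2}$. ∎

### 4.2 Two-step relaxed strategy with nested patterns

Let the plant receive the input $u(k)+\delta(k)$, where $\delta$ is an unknown disturbance, and denote its state by $\tilde x$. Let $\Delta(x,X_f)$ be the distance from $x$ to $X_f$ in a fixed norm $\|\cdot\|$.

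Let $\gamma_k(x)$ be the smallest predicted terminal distance from $x(k)=x$ over admissible $P_k$-blocked inputs. Let $\gamma_k^\varepsilon(x)$ be the corresponding minimum over unblocked inputs bounded by $1-\varepsilon$. We apply the two-step softening of [1] to the patterns of Algorithm 2.

**Algorithm 3.** *Relaxed SBPC strategy with nested patterns*

1. At time $k$, compute $\gamma_k(\tilde x(k))$.
2. Solve (2) with $P=P_k$, replacing the terminal constraint by $\Delta(x(k_f),X_f)\le\gamma_k(\tilde x(k))$.
3. Apply the first input and return to step 1 at time $k+1$. □

**Corollary 2.** Under Assumptions 1 and 2, each problem in Algorithm 3 has at most $1+\pi s\sqrt{2d/\varepsilon}$ free input vectors. For every disturbance sequence and every $k$,

$$\gamma_k(\tilde x(k))\le\gamma_k^\varepsilon(\tilde x(k)),\qquad\Delta(\tilde x(k_f),X_f)\le\gamma_k^\varepsilon(\tilde x(k))+\sum_{j=k}^{k_f-1}\|G(j)\delta(j)\|.$$

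Suppose in addition that $V$ contains the constants, the benchmark is feasible from $\tilde x(k)$, and $\delta(j)=0$ for $j\ge k$. Then $\tilde x(k_f)\in X_f$, and the cost incurred from time $k$ onward is at most $J_k^\varepsilon(\tilde x(k))+2\varepsilon\Lambda(k_f-k)$.

**Proof.** The size bound and the first inequality follow from Theorem 3 and Proposition 1. By nestedness, the tail of the plan computed at time $j$ is $P_{j+1}$-blocked. The disturbance shifts its predicted terminal state by $G(j)\delta(j)$. Hence

$$\gamma_{j+1}(\tilde x(j+1))\le\gamma_j(\tilde x(j))+\|G(j)\delta(j)\|.$$

Summing, with $\gamma_{k_f}=\Delta(\cdot,X_f)$, gives the second inequality.

Under the additional hypotheses, $\gamma_j(\tilde x(j))=0$ for all $j\ge k$, and each tail is feasible in step 2 at the next time. The cost bound follows from (3), as in Corollary 1. ∎

Thus, after any disturbance history, the blocked controller can still plan a path to the target whenever an unblocked controller with a fraction $1-\varepsilon$ of the input range can.

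**Remark 3.** Theorem 1 is an existence result, and its constant is not optimized. At practical plant orders, Theorem 3 gives the smaller bound. For time-invariant plants with nonnegative real eigenvalues, the worst-case size of a nested schedule that is accurate at all times lies, for long horizons, between $cn/\sqrt\varepsilon$ and $Cn^{3/2}/\sqrt\varepsilon$, with universal constants $c$ and $C$. We have not closed this gap of $\sqrt n$.
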